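# Ranking with Few Assumptions and Few Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong stochastic transitivity alone, PAC ranking of $n$ elements is known to require quadratically many comparisons, but the hard model hides only one pair that matters. We ask what ranking costs when $m$ pairs may be misordered by more than $\epsilon$. With $K=n^2/(m+1)$, the answer is $\Theta\big((n\log K+K\log\frac1\delta)/\epsilon^2\big)$ expected comparisons. In particular, for constant $\epsilon$ and $\delta$, $\mathcal O(n\log n)$ comparisons leave only $n/\log n$ such pairs. We also show that for constant $\epsilon$, all but $m$ of the preference probabilities can be estimated with $\tilde\Theta(n+K)$ comparisons.

## 1 Introduction

### 1.1 Motivation

Ranking by noisy pairwise comparisons is practical only if most pairs need never be compared. Transitivity is what should make this possible. Yet Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar [1] showed that strong stochastic transitivity is not enough: an approximate maximum takes linearly many comparisons, while an approximate ranking takes quadratically many.

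In their hard model, the best element always beats the worst, and every other comparison is almost a fair coin. The whole cost goes into finding one pair. An algorithm allowed a single mistake would need no comparisons on this model.

So does the quadratic bound describe the cost of ranking, or only the cost of its last few mistakes? To find out, we determine how many comparisons each tolerated number of mistakes requires.

### 1.2 Terminology and previous results

We use the notation of [1]. Element $i\in[n]$ beats $j$ with unknown probability $p_{i,j}=1-p_{j,i}$, independently across comparisons. The *bias* is $\tilde p_{i,j}=p_{i,j}-\frac12$. We set $\tilde p_{i,i}=0$ and simulate self-comparisons by fair coins.

A model has *strong stochastic transitivity* (SST) if $\tilde p_{i,j},\tilde p_{j,k}\ge0$ imply $\tilde p_{i,k}\ge\max(\tilde p_{i,j},\tilde p_{j,k})$. Replacing max by min defines *medium stochastic transitivity* (MST). The *stochastic triangle inequality* requires $\tilde p_{i,k}\le\tilde p_{i,j}+\tilde p_{j,k}$ for the same triples. Every SST model has a linear order $\succ$ such that

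$$a\succeq a'\ \text{ and }\ b'\succeq b\quad\Longrightarrow\quad\tilde p_{a,b}\ge\tilde p_{a',b'}.\tag{1}$$

A permutation *inverts* $(x,y)$ if it lists $y$ before $x$. An inverted pair with $\tilde p_{x,y}>\epsilon$ is a *mistake*. An *$(\epsilon,m)$-ranking* is a permutation with at most $m$ mistakes, so $m=0$ gives the $\epsilon$-rankings of [1]. Throughout, $0<\epsilon,\delta\le\frac12$, $m$ is an integer with $0\le m<\binom n2$, and

$$K\overset{\text{def}}=\frac{n^2}{m+1}.$$

For $m=0$ under SST, [1] gave a lower bound of $\Omega(n^2)$ and an upper bound of $\mathcal O(\frac{n^2}{\epsilon^2}\log\frac n\delta)$. If the triangle inequality also holds, $\mathcal O(n\log n/\epsilon^2)$ comparisons suffice for constant $\delta$ [3], improving on [2]. Under the same two assumptions, [3] estimated all preference probabilities with near-linearly many comparisons for constant $\epsilon$. It also showed that maxing remains linear under MST.

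Error counts have been studied when $Q$ pairs are sampled uniformly at random. In the noisy sorting model with constant bias, the minimax number of inversions is of order $\min(n^3/Q,n^2)$ [4]. Closest to our loss is [5], which recovers level sets of permuted monotone matrices, including SST matrices. At constant tolerance, and for $n\le Q\le n^2$, it misclassifies $n^3/Q$ entries up to logarithms, and this is optimal for such matrices under uniform sampling. Our adaptive algorithms reach about $n^2/Q$ errors once $Q$ exceeds $n$ by a polylogarithmic factor.

Other adaptive relaxations concern Borda top-$k$ sets [6] and multiplicative approximations of feedback arc set [7]. Without noise, a linear extension of a width-$w$ poset takes $\mathcal O(n\log n+nw)$ queries [8], but here the width can be nearly $n$.

We borrow several ideas:

- binning elements by sampled anchors [2];
- sampling inversions to use as pivots [9];
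- binary search by a backtracking walk [10], with candidates checked along the way [11];
- testing a coin in stages against falling thresholds [12];
- splitting the rows of a monotone matrix in three while narrowing the relevant columns [5].

## 2 Results and Outline

We ask three questions. 1) Under SST alone, what does an $(\epsilon,m)$-ranking cost? 2) Would MST do as well, as it does for maxing? 3) Can the probabilities themselves be learned with few exceptions?

**1)** The optimal worst-case expected number of comparisons is

$$\Theta\left(\frac{n\log K+K\log\frac1\delta}{\epsilon^2}\right).$$

Section 3, Theorem 5, gives the algorithm. Section 4, Theorem 6, gives the matching lower bound for $n,K\ge100$ and $\epsilon,\delta\le\frac18$. For constant $\epsilon$ and $\delta$, the trade-off reads:

| Mistakes allowed | Comparisons |
|---|---|
| $0$ | $\Theta(n^2)$ |
| $\sqrt n$ | $\Theta(n^{3/2})$ |
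| $n/\log n$ | $\Theta(n\log n)$ |
| $\eta n^2$, for $\frac1n\le\eta\le\frac1{200}$ | $\Theta(n\log\frac1\eta)$ |

Thus, at the usual cost of sorting, dropping the triangle inequality costs order $n/\log n$ mistakes. Almost every element is then in no mistake at all.

**2)** No. Under MST, even $n/40$ mistakes require $\Omega(n^2/\epsilon^2)$ comparisons (Section 4, Theorem 7).

**3)** Yes. Under SST, $\tilde{\mathcal O}(n/\epsilon^3+K/\epsilon^4)$ comparisons estimate all but $m$ probabilities to within $\epsilon$ (Section 5, Theorem 8). For small constant $\epsilon$, this is optimal up to logarithms.

## 3 Ranking

We maintain an ordered partition of $[n]$ into blocks. In each block we sample pairs of large bias and use their losers as pivots to split it. All models in this section are SST, and $\gamma\overset{\text{def}}=\epsilon/20$.

### 3.1 SCREEN

Pairs of large bias may be rare, so rejecting a pair must be cheap. Consider the following unending test of $(x,y)$. In stage $s=1,2,\dots$, make $\lceil64\cdot8^s/\epsilon^2\rceil$ fresh comparisons, and reject if their empirical bias is below $\frac\epsilon2+\epsilon2^{-s-1}$.

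The *weight* $g(x,y)$ is the probability that this test never rejects. Write $g(A,B)=\sum_{x\in A,y\in B}g(x,y)$. For $\beta\le\frac12$, SCREEN$(x,y,\beta)$ runs the first $\lceil\log_2\ln\frac5\beta\rceil$ stages and accepts if none rejects. The following lemma is proved in A.1.

**Lemma 1.** *The weight is a nondecreasing function of the bias. It is $0$ for bias at most $\epsilon/2$, and at least $\frac12$ for bias at least $\epsilon$. SCREEN disagrees with the unending test with probability at most $\beta$. A sequence of at most $Q$ calls, stopped by the $N$th acceptance, uses $\mathcal O\big((Q+N\log^3\frac1\beta)/\epsilon^2\big)$ expected comparisons.*

We measure progress by weight. The *open weight* of an ordered partition is the total weight of pairs lying within a block. Its *inverted weight* is the total weight of pairs $(x,y)$ with $y$ in an earlier block than $x$.

### 3.2 Reduction

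We now divide a block's open weight by about $r$, using polynomially many pivots in $r$ and only a binary search per element.

#### 3.2.1 Picking Pivots

For a block $S$ with $v=g(S,S)>0$, let $\nu(x,y)=g(x,y)/v$. This is the law of a uniform pair from $S^2$, given that it passes the unending test. We call $y$ the pair's *loser*.

An element $y$ *separates* $(a,b)$ if, for some $\theta\in\{3\gamma,8\gamma\}$,

$$\tilde p_{a,y}>\theta+2\gamma\quad\text{and}\quad\tilde p_{b,y}<\theta-2\gamma.$$

Uniformly random pivots may separate nothing, as in the hard model of [1]. Losers of sampled pairs do much better. The next lemma, proved in A.2, takes the place of the triangle inequality.

**Lemma 2.** *Let $r$ be a positive integer and $k=r^3$. Draw $(a,b),(x_1,y_1),\dots,(x_k,y_k)$ independently from $\nu$. The probability that no $y_i$ separates $(a,b)$ is at most $4/r$.*

#### 3.2.2 LOCATE

Fix an element $e$, pivots $z_1,\dots,z_k$, and a threshold $\theta$. Put $q_i=\tilde p_{e,z_i}$, with $q_0=-\infty$ and $q_i=+\infty$ for $i>k$. A *position* for $e$ is a number $h\in\{\frac12,1,\frac32,\dots,k+\frac12\}$ such that

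$$q_{\lfloor h\rfloor}\le\theta+\gamma\quad\text{and}\quad q_{\lceil h\rceil}\ge\theta-\gamma.\tag{2}$$

We cannot sort the pivots exactly, so we must find a position without assuming that the $q_i$ are monotone. The procedure and its analysis are in A.3.

**Lemma 3.** *For any pivot list and $\beta\le\frac12$, LOCATE uses $\mathcal O(\frac1{\epsilon^2}\log\frac k\beta)$ expected comparisons and returns a position with probability at least $1-\beta$.*

#### 3.2.3 Refining

REFINE uses a small sample for pivots and a larger sample to order them.

---
**Algorithm 1** REFINE$(S,r,d,\beta)$

1. Set $w=|S|$, $k=r^3$, $N=2r^7$ and $Q=\lceil Nw/d\rceil$. If $w\le d$, return $S$ unsplit.
2. Run SCREEN$(x,y,\beta/Q)$ on up to $Q$ independent uniform pairs from $S^2$, stopping at the $N$th acceptance. If fewer are accepted, return $S$ unsplit.
3. Let $y_1,\dots,y_k$ be the first $k$ losers, and let $X$ contain all elements of the $N$ accepted pairs. Compute estimates $u(e,y_i)$ of $\tilde p_{e,y_i}$ for $e\in X$, all accurate to $\gamma/4$ with probability at least $1-\beta$.
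4. Reorder the pivots as $z_1,\dots,z_k$ so that $u(e,z_i)\le u(e,z_j)+\gamma/2$ for all $i<j$ and $e\in X$. If this is impossible, return $S$ unsplit.
5. For each $e\in S$ and $\theta\in\{3\gamma,8\gamma\}$, obtain $h_\theta(e)$ from LOCATE with error probability $\beta$.
6. Group the elements by $(h_{3\gamma}(e),h_{8\gamma}(e))$. Return the groups in increasing lexicographic order.

---

Step 4 is a topological sort. When the estimates are accurate it is feasible, since the true order qualifies. The following guarantee is proved in A.4.

**Lemma 4.** *Let $r\ge2$ be an integer, $d>0$, $0<\beta\le1/r$ and $v=g(S,S)$. The output of REFINE has expected open weight at most $11v/r+wd$ and expected inverted weight at most $5\beta v$. If $w\le d$, REFINE makes no comparisons. Otherwise, with $L=\log\frac1\beta$, their expected number is*

$$\mathcal O\left(\frac{wL+r^7w/d+r^{10}L^3}{\epsilon^2}\right).$$

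### 3.3 Full Algorithm

We lower the open weight per element through targets $d_T>\dots>d_0$. Taking large steps first avoids an extra logarithm. Define

$$d_0=\frac{m+1}{100n},\qquad D=\max(1,d_0),\qquad\rho_t=\max\big\{2,(d_t/D)^{1/20}\big\},\qquad d_{t+1}=\rho_td_t.$$

Let $T$ be the first index with $d_T\ge n$. Set $r_t=\lceil22\rho_t\rceil$ and $\beta_t=\frac1{23}(d_0/d_{t+1})^2$.

---
**Algorithm 2** TOLERANT-RANK

1. Start with the single block $[n]$.
2. For $t=T-1,\dots,0$, replace each block $S$ by REFINE$(S,r_t,d_t,\beta_t)$.
3. Order each block arbitrarily to obtain a permutation.
4. Draw $Q'=\lceil16K\ln\frac4\delta\rceil$ independent uniform pairs from $[n]^2$. Run SCREEN$(x,y,\frac1{16K})$ on those that the permutation inverts.
5. As soon as at least $Q'/(4K)$ pairs are accepted, restart from Step 1. If this does not happen, return the permutation.

---

The main theorem is proved in A.5.

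**Theorem 5.** *Under SST, TOLERANT-RANK uses $\mathcal O\big((n\log K+K\log\frac1\delta)/\epsilon^2\big)$ expected comparisons and returns an $(\epsilon,m)$-ranking with probability at least $1-\delta$.*

## 4 Lower Bounds

The first term in Theorem 5 is the information needed for approximate sorting. The second comes from enlarging the hidden pair of [1] to two hidden groups of about $\sqrt m$ elements. The proof is in B.1.

**Theorem 6.** *Let $n,K\ge100$ and $\epsilon,\delta\le\frac18$. An algorithm that returns an $(\epsilon,m)$-ranking with probability at least $1-\delta$ on every SST model needs $\Omega\big((n\log K+K\log\frac1\delta)/\epsilon^2\big)$ expected comparisons on some SST model.*

Under SST, one pair of large bias helps to expose others. MST allows linearly many such pairs to hide separately, which gives the next theorem, proved in B.2.

**Theorem 7.** *Let $n\ge100$ and $\epsilon\le\frac18$. An algorithm that returns an $(\epsilon,\lfloor n/40\rfloor)$-ranking with probability at least $\frac78$ on every MST model needs $\Omega(n^2/\epsilon^2)$ expected comparisons on some MST model.*

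## 5 Preference Probabilities

A ranking does not say how strong each preference is. To estimate the probabilities, we recover their level sets. A sampled large entry lets us label two parts of a submatrix and recurse on three others. With constant probability, each of the three has a constant fraction fewer large entries, while their total side length stays under control. The algorithm is in C.1 and the proof is in C.2.

**Theorem 8.** *Under SST, there is an algorithm that uses*

$$\mathcal O\left(\Big(\frac n{\epsilon^3}+\frac K{\epsilon^4}\Big)\log^{11}\frac n{\epsilon\delta}\right)$$

*comparisons and, with probability at least $1-\delta$, estimates $p_{i,j}$ to within $\epsilon$ for all but $m$ ordered pairs. For $n\ge100$, $K\ge200$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$, this task requires $\Omega((n+K)/\epsilon^2)$ expected comparisons.*

## 6 Conclusion

We determined, up to constant factors, the cost of ranking under SST with any prescribed number of mistakes up to a constant fraction of all pairs. Near-linearly many comparisons settle all but a sublinear number of pairs, both for ranking and for estimating probabilities. Under MST, ranking stays quadratic even with linearly many mistakes.

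We did not optimize constants. For probability estimation, the optimal dependence on $\epsilon$ and the logarithmic factors remain open.

## A Ranking

### A.1 Proof of Lemma 1

Each stage is passed with probability nondecreasing in the bias, so $g$ is nondecreasing.

Let $E_s$ be the event that stage $s$ misestimates the bias by at least $\epsilon2^{-s-3}$. By Hoeffding's inequality, $\Pr(E_s)\le2\exp(-2^{s+1})$. If the bias is at most $\epsilon/2$, passing stage $s$ implies $E_s$, so $g=0$. If it is at least $\epsilon$, rejection at stage $s$ implies $E_s$, so $g\ge1-\sum_s\Pr(E_s)\ge\frac12$.

The thresholds of stages $s$ and $s+1$ differ by $\epsilon2^{-s-2}$. Whatever the bias, passing stage $s$ and failing stage $s+1$ therefore implies $E_s\cup E_{s+1}$. This has probability at most $4\exp(-2^{s+1})$. Summing over $s\ge\lceil\log_2\ln\frac5\beta\rceil$ bounds the disagreement probability by $\beta$.

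For the same reason, rejecting runs contribute only

$$\mathcal O(\epsilon^{-2})\Big(1+\sum_s8^s\exp(-2^{s+1})\Big)=\mathcal O(\epsilon^{-2})$$

to the expected cost of a call. An accepting run costs $\mathcal O(\epsilon^{-2}\log^3\frac1\beta)$, and there are at most $N$ of them. ∎

### A.2 Proof of Lemma 2

Say that $(a,b)$ *covers* $t$ if $a\succeq t\succeq b$. We first find a few markers such that most pairs cover one.

Let $I,J\subseteq S$ with all of $I$ above all of $J$. For $a,b\in I$ and $x,y\in J$, (1) gives $g(a,b)\le g(a,x)$ and $g(x,y)\le g(b,y)$. Multiplying and summing,

$$g(I,I)\,g(J,J)\le g(I,J)^2.\tag{3}$$

Scan $S$ from best to worst, growing an interval while its internal weight is at most $v/r^2$. An element that would break this bound becomes a *marker*, and a new interval starts after it. Each marker together with its preceding interval has internal weight above $v/r^2$. These sets are disjoint, so there are fewer than $r^2$ markers.

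Let $v_i\le v/r^2$ be the internal weights of the intervals. By (3),

$$v\ge\sum_{i\le j}\sqrt{v_iv_j}\ge\frac12\Big(\sum_i\sqrt{v_i}\Big)^2,\qquad\text{hence}\qquad\sum_iv_i\le\frac{\sqrt v}r\sum_i\sqrt{v_i}\le\frac{\sqrt2\,v}r.$$

A pair of positive weight that covers no marker lies within one interval. Such pairs therefore have $\nu$-probability at most $\sqrt2/r$.

Call one of the $k+1$ sampled pairs *missed* if no other sampled pair's loser separates it. We claim that at most two missed pairs cover any one marker.

Suppose that three do, say $(a_i,b_i)$ with $a_1\succeq a_2\succeq a_3$. Each has positive weight, hence bias above $10\gamma$. By (1), $\tilde p_{a_1,b_2}\ge\tilde p_{a_2,b_2}>10\gamma$. Since $b_2$ does not separate the first pair at $\theta=8\gamma$, we get $\tilde p_{b_1,b_2}\ge6\gamma$. Likewise $\tilde p_{b_2,b_3}\ge6\gamma$. The common marker gives $a_3\succeq b_1$, so

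$$\tilde p_{a_3,b_2}\ge6\gamma\quad\text{and}\quad\tilde p_{b_3,b_2}\le-6\gamma.$$

Thus $b_2$ separates the third pair at $\theta=3\gamma$, a contradiction.

At most $2r^2$ missed pairs therefore cover a marker. By exchangeability, $(a,b)$ is missed with probability at most $\frac{2r^2}{k+1}+\frac{\sqrt2}r\le\frac4r$. ∎

### A.3 LOCATE Algorithm and Proof of Lemma 3

Let $H=\lceil\log_2(k+1)\rceil$. Form the binary tree obtained by repeatedly halving $[0,2^H]$, with leaves $[i,i+1]$. A node's *indices* are its endpoints and, unless it is a leaf, its midpoint.

---
**Algorithm 3** LOCATE

1. Walk $5H$ steps from the root. At each step, estimate $q_i$ afresh at the current node's indices, all to within $\gamma/2$ with probability at least $0.9$. Mark $i$ low if its estimate is below $\theta$, and high otherwise.
   - If the endpoints are not marked (low, high), move to the parent.
   - Otherwise move to the child whose endpoints are so marked, or stay if at a leaf.
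2. Choose one of the $5H$ steps uniformly and take the node where it began. Obtain fresh estimates $\hat q_i$ at its indices, all within $\gamma/4$ with probability at least $1-\beta/4$.
3. Return any $h\in\{\frac12,1,\dots,k+\frac12\}$ whose floor and ceiling are among these indices and satisfy $\hat q_{\lfloor h\rfloor}\le\theta+\frac34\gamma$ and $\hat q_{\lceil h\rceil}\ge\theta-\frac34\gamma$. If there is none, restart.

---

Infinite values of $q_i$ are known exactly, so the walk never moves above the root.

*Proof.* Call $i$ *close* if $|q_i-\theta|\le\gamma/2$. Call $[i,j]$ *consistent* if $q_i<\theta-\gamma/2$ and $q_j>\theta+\gamma/2$. Call a node *useful* if it has a close index or is a consistent leaf.

Let $\Psi$ be the current node's height plus twice the number of inconsistent nodes on the path from the root to it, inclusive. Initially $\Psi=H$, and always $\Psi\ge0$. No step increases $\Psi$ by more than $1$.

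At a node that is not useful, accurate estimates cause either an ascent from an inconsistent node or a descent to a consistent one. Both decrease $\Psi$ by $1$, so the expected change is at most $-0.8$. If $G$ is the expected number of steps begun at useful nodes, then

$$0\le H-0.8(5H-G)+G,$$

so $G\ge5H/3$. Step 2 therefore chooses a useful node with probability at least $\frac13$.

When the estimates of Step 2 are accurate, a useful node yields an output, and every output satisfies (2). An attempt thus returns with probability at least $\frac13(1-\frac\beta4)\ge\frac14$, and returns wrongly with probability at most $\beta/4$. There are at most four attempts in expectation, so the error probability is at most $\beta$. Each attempt costs $\mathcal O((H+\log\frac1\beta)/\gamma^2)$. ∎

### A.4 Proof of Lemma 4

If $w\le d$, then $v\le w^2\le wd$ and there is nothing more to prove. Assume $w>d$.

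**Comparisons.** We have $Q\le2Nw/d$ and $\log r\le L$, so $\log^3(Q/\beta)=\mathcal O(w/d+L^3)$. In units of $\epsilon^{-2}$, Step 2 costs $\mathcal O(Nw/d+NL^3)$ by Lemma 1. Step 3 costs $\mathcal O(NkL)$ by Hoeffding's inequality, and Step 5 costs $\mathcal O(wL)$ by Lemma 3. These sum to the stated bound.

For the weight bounds, assume $v>0$ and draw $(a,b)\sim\nu$ independently of the algorithm. The expected open and inverted weights are $v$ times the probabilities that this pair is left in one block or inverted, respectively. When Step 3 is accurate, every $e\in X$ satisfies

$$\tilde p_{e,z_i}\le\tilde p_{e,z_j}+\gamma\qquad\text{for all }i\le j.\tag{4}$$

Taking $e=z_j$ gives $\tilde p_{z_j,z_i}\le\gamma$.

**Inverted weight.** With probability at least $1-5\beta$, neither Step 3 nor any of the four LOCATE calls for $a$ and $b$ errs. Suppose that $b$ nevertheless lands in an earlier block than $a$.

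Then $h_\theta(b)<h_\theta(a)$ for some $\theta$. The indices $i=\lceil h_\theta(b)\rceil$ and $j=\lfloor h_\theta(a)\rfloor$ satisfy $1\le i\le j\le k$. By (2),

$$\tilde p_{b,z_i}\ge\theta-\gamma>\gamma\ge\tilde p_{z_j,z_i},$$

so $b\succ z_j$ by (1). Therefore $\tilde p_{a,b}\le\tilde p_{a,z_j}\le\theta+\gamma<\epsilon/2$, contradicting $g(a,b)>0$.

**Open weight.** Extend Step 2 to an infinite sequence of draws, each subjected to the unending test. The pairs that are never rejected are independent with law $\nu$. Number them in order, and let $y_1,\dots,y_k$ be the first $k$ losers. Let $Z_{ij}$ be the set of pairs containing an element $e$ with $\tilde p_{e,y_i}>\tilde p_{e,y_j}+\gamma$. Consider four bad events.

1. Fewer than $N$ of the first $Q$ draws pass. The expected wait for $N$ passes is $Nw^2/v$, so Markov's inequality bounds this probability by $wd/v$.
2. SCREEN disagrees with the unending test on one of the first $Q$ draws, or Step 3 or one of the four LOCATE calls errs. This has probability at most $6\beta\le6/r$.
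3. No $y_i$ separates $(a,b)$. By Lemma 2, this has probability at most $4/r$.
4. Some $Z_{ij}$ contains $(a,b)$ but none of the pairs numbered $k+1,\dots,N$. Conditional on the first $k$ pairs, exchangeability bounds this probability by $k^2/(N-k+1)\le1/r$.

Suppose none occurs. If Step 4 places $y_i$ before $y_j$, then by (4) no accepted pair is in $Z_{ij}$, and so neither is $(a,b)$. Hence (4) also holds for $e=a$ and $e=b$.

Let $z_l$ separate $(a,b)$ at threshold $\theta$. By (4), $\tilde p_{a,z_j}>\theta+\gamma$ for all $j\ge l$, and $\tilde p_{b,z_i}<\theta-\gamma$ for all $i\le l$. Now (2) forces $h_\theta(a)<l<h_\theta(b)$, so $a$ and $b$ land in different blocks.

The pair therefore stays in one block with probability at most $wd/v+11/r$. ∎

### A.5 Proof of Theorem 5

We first analyze one execution of Steps 1–3. Lemma 4 applies because $\beta_t\le1/(23\rho_t^2)\le1/r_t$.

**Weight.** The open weight starts at most $n^2\le2nd_T$. If its expectation before round $t$ is at most $2nd_{t+1}$, then afterwards it is at most

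$$\frac{22nd_{t+1}}{r_t}+nd_t\le2nd_t.$$

Round $t$ adds expected inverted weight at most $10\beta_tnd_{t+1}\le nd_02^{-t-1}$. The pairs inverted by the final permutation therefore have expected total weight at most $3nd_0=0.03(m+1)$. By Markov's inequality, their weight is at most $(m+1)/16$ with probability at least $\frac12$.

**Comparisons.** At most $n/\max(1,d_t)$ blocks have size above $d_t$. By Lemma 4, round $t$ has expected cost $\mathcal O(nc_t/\epsilon^2)$, where

$$c_t=L_t+\frac{r_t^7}{d_t}+\frac{r_t^{10}L_t^3}{\max(1,d_t)},\qquad L_t=\log\frac1{\beta_t}.$$

Put $B=D/d_0$ and $x_t=d_t/D$. We split the rounds in two.

If $x_t<1$, then $D=1$, $d_t=2^t/B$, $r_t=44$ and $L_t=\mathcal O(\log2B)$. There are $\mathcal O(\log2B)$ such rounds, and their $c_t$ sum to $\mathcal O(B+\log^42B)=\mathcal O(B)$.

If $x_t\ge1$, then $d_t\ge x_t$, $r_t^{10}=\mathcal O(\sqrt{x_t})$ and $L_t=\mathcal O(\log(2Bx_t))$. Thus

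$$c_t=\mathcal O\left(\log2B+\log x_t+\frac{\log^3(2Bx_t)}{\sqrt{x_t}}\right).$$

Here $x_{t+1}=\max(2x_t,x_t^{21/20})$ and $x_{T-1}<100K$. So there are $\mathcal O(\log\log(100K))$ such rounds, their terms $\log x_t$ sum to $\mathcal O(\log K)$, and their last terms sum to $\mathcal O(\log^32B)$. Finally,

$$\log2B\cdot\log\log(100K)\le\log^22B+(\log\log(100K))^2=\mathcal O(B+\log K).$$

Hence $\sum_tc_t=\mathcal O(B+\log K)$. As $nB\le n+100K$, Steps 1–3 have expected cost $\mathcal O((n\log K+K)/\epsilon^2)$.

**Verification.** By Lemma 1, Steps 4–5 have expected cost $\mathcal O(K\log\frac1\delta/\epsilon^2)$.

If the inverted pairs weigh at most $(m+1)/16$, each draw is accepted with probability at most $\frac1{16K}+\frac1{16K}=\frac1{8K}$. By Markov's inequality, the permutation is then returned with probability at least $\frac12$. Each attempt thus returns with probability at least $\frac14$, and there are at most four attempts in expectation. This proves the cost bound.

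If the permutation has more than $m$ mistakes, its inverted pairs weigh at least $(m+1)/2$. Truncating the test only raises acceptance probabilities, so each draw is accepted with probability at least $\frac1{2K}$. By the Chernoff bound, the permutation is returned with probability at most $e^{-Q'/(16K)}\le\delta/4$. Summing over attempts bounds the error probability by $\delta$. ∎

## B Lower Bounds

We use the chain rule for relative entropy. The divergence between an algorithm's transcripts under models $p$ and $p'$ is

$$\sum_{i<j}\mathbb E_p[N_{ij}]\,\mathrm{kl}(p_{i,j},p'_{i,j}),$$

where $N_{ij}$ counts comparisons of $i$ and $j$. On $[\frac14,\frac34]$ we have $\mathrm{kl}(x,y)\le6(x-y)^2$. For any event $E$, data processing gives

$$\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2.\tag{5}$$

Below, $Q$ is the algorithm's worst-case expected number of comparisons and $\sigma$ is a uniformly random true order. Let $P_0$ be the joint law of $\sigma$ and the transcript when every comparison is fair. This model is SST, and under $P_0$ the transcript is independent of $\sigma$.

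### B.1 Proof of Theorem 6

**First term.** Give every element bias $2\epsilon$ against all elements below it in $\sigma$, and call the joint law $P_1$. Then $\mathrm{KL}(P_1\|P_0)\le24\epsilon^2Q$.

Let $E$ be the event that the output has at most $m$ inversions relative to $\sigma$, so $P_1(E)\ge\frac78$. Counting inversion tables, at most $\binom{m+n}n$ orders are this close to a given output. With $u=\min(n,K)\ge\max(100,\sqrt K)$,

$$P_0(E)\le\frac1{n!}\binom{m+n}n\le\left(\frac{e^2(m+n)}{n^2}\right)^n\le\left(\frac{2e^2}u\right)^n\le u^{-n/3}\le K^{-n/6}.$$

By (5), $Q=\Omega(n\log K/\epsilon^2)$.

**Second term.** Let $a=\lfloor\sqrt{2m}\rfloor+1$. Then $2m<a^2\le4(m+1)$ and $2a\le n$. Give the top $a$ elements bias $2\epsilon$ against the bottom $a$. Give every other pair bias $\mu\in(0,\epsilon)$ in the direction of $\sigma$. This model is SST. Call the joint law $P_2$.

Let $E$ be the event that the output inverts more than $m$ of the $a^2$ special pairs, so $P_2(E)\le\delta$. Reversing $\sigma$ changes the number inverted from $c$ to $a^2-c$, so $P_0(E)\ge\frac12$. By independence under $P_0$ and by (5),

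$$6Q\left(\frac{4\epsilon^2a^2}{\binom n2}+\mu^2\right)\ge\mathrm{KL}(P_0\|P_2)\ge\frac12\ln\frac1{4\delta}.$$

Letting $\mu\to0$ gives $Q=\Omega(K\log\frac1\delta/\epsilon^2)$. ∎

### B.2 Proof of Theorem 7

Let $t=\lfloor n/4\rfloor$. For each $i\le t$, give the $i$th best element bias $2\epsilon$ against the $i$th worst. Give all other pairs bias $\mu\in(0,\epsilon)$ in the direction of $\sigma$. The special pairs are disjoint, so the model is MST.

Stop the algorithm, with an arbitrary output, if it is about to exceed $16Q$ comparisons. It now fails with probability at most $\frac18+\frac1{16}$. In expectation it inverts at most $\frac n{40}+\frac{3t}{16}\le0.3t$ special pairs. Its number of comparisons is bounded, so by continuity this also holds at $\mu=0$. At $\mu=0$, fix an index $i$ whose pair is inverted with probability at most $0.3$.

Now make that pair fair as well. Given the other special pairs, it is a uniform ordered pair among at least $n/2$ elements, independent of the transcript. It is therefore inverted with probability $\frac12$, and compared $\mathcal O(Q/n^2)$ times in expectation.

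The divergence of this joint law from the one with the bias restored is $\mathcal O(\epsilon^2Q/n^2)$. Their total variation distance is at least $0.2$. Pinsker's inequality gives $Q=\Omega(n^2/\epsilon^2)$. ∎

## C Preference Probabilities

### C.1 LEVEL-SET Algorithm

For a sufficiently large absolute constant $c$, put

$$\Lambda=\Big\lceil c\ln\frac n{\epsilon\delta}\Big\rceil,\qquad\alpha=\frac\epsilon{100\Lambda^2},\qquad J=\Big\lceil\frac1\epsilon\Big\rceil,\qquad F=\frac{23\Lambda^2nJ}{m+1}.$$

Let $M=(p_{i,j})$. By (1), its rows and its columns each have a linear order in which *stronger* implies entrywise at least as large. Submatrices and transposes inherit this property.

When an entry is first needed, estimate it with $\mathcal O(\Lambda/\alpha^2)$ comparisons and store the result as $\hat M_{ij}$. We may regard the whole table as sampled in advance. With probability at least $1-\delta/2$, every entry is accurate to $\alpha$. Fix such a table from now on.

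For a level $\tau$, we label every entry $+$ or $-$. A $+$ is *wrong* if $M_{ij}<\tau$, and a $-$ is wrong if $M_{ij}>\tau+\epsilon$. Call an entry *high* if $\hat M_{ij}\ge\tau+0.9\epsilon$, and *low* if $\hat M_{ij}\le\tau+0.1\epsilon$. Only high entries can be wrongly labeled $-$, and only low entries can be wrongly labeled $+$.

While processing a rectangle $R\times C$, let $s=|R|+|C|$. To *probe* a subrectangle for a kind of entry, read $\lceil F\Lambda s\rceil$ independent uniform entries of it and return the first of that kind, if any. Probing an empty rectangle finds nothing. A successful probe returns a uniform entry of the required kind. If there are at least $s/F$ such entries, it fails with probability at most $e^{-\Lambda}$.

---
**Algorithm 4** LEVEL-SET$(R,C,\tau)$

1. If the rectangle is empty, stop. At recursion depth $\Lambda$, label it $-$ and stop. Otherwise transpose if necessary so that $|R|\ge|C|$.
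2. Probe $R\times C$ for a high entry $(x,y)$. If none is found, label the rectangle $-$ and stop.
3. Read column $y$ on $R$. Among the windows $[\theta,\theta+2\alpha)$ with $\theta=\tau+\epsilon/3+2\alpha l$ and $l=0,\dots,\Lambda^2-1$, choose one containing the fewest values. Split $R$ into $R_-,R_0,R_+$ according to whether $\hat M_{iy}$ is below, inside or above this window.
4. Set $C_+=C$ and $C_-=\varnothing$. Repeat $\Lambda$ times: probe $R_+\times C_+$ for a low entry, and if one is found in row $i$, move to $C_-$ every $j\in C_+$ with $\hat M_{ij}\le\tau+0.2\epsilon$.
5. Label $R_+\times C_+$ with $+$ and $R_-\times C_-$ with $-$.
6. Recurse on $R_+\times C_-$, $R_-\times C_+$ and $R_0\times C$.

---

Run LEVEL-SET$([n],[n],\tau)$, starting at depth $0$, for $\tau=0,\epsilon,\dots,(J-1)\epsilon$. Estimate each entry by $\epsilon$ times its number of $+$ labels.

### C.2 Proof of Theorem 8

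If an entry $p$ has no wrong label, its number of $+$ labels lies between $p/\epsilon-1$ and $p/\epsilon+1$, so its estimate is accurate to $\epsilon$. It therefore suffices to bound the cost and the number of wrong labels. Fix a level, and call a rectangle *processed* if it reaches Step 2.

**Total side length.** Define $\Phi(R,C)=|R|+|C|+\Lambda\sqrt{|R||C|}$. The three children have $|R|$ rows and $2|C|$ columns in total. By Cauchy–Schwarz and $|R_0|\le|R|/\Lambda^2$,

$$\sqrt{|R_+||C_-|}+\sqrt{|R_-||C_+|}+\sqrt{|R_0||C|}\le\Big(1+\frac1\Lambda\Big)\sqrt{|R||C|}.$$

Since $|C|\le\sqrt{|R||C|}$, the children's potentials sum to at most $\Phi+2\sqrt{|R||C|}\le(1+2/\Lambda)\Phi$. The total potential at any depth is thus at most $e^2(\Lambda+2)n\le23\Lambda n$. Over all processed rectangles,

$$\sum s\le23\Lambda^2n.\tag{6}$$

**Comparisons.** A processed rectangle reads $\mathcal O(\Lambda s(1+F\Lambda))$ entries, each costing $\mathcal O(\Lambda^5/\epsilon^2)$. By (6), the $J$ levels together cost $\mathcal O(\Lambda^8n/\epsilon^3+\Lambda^{11}K/\epsilon^4)$.

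**Labels in Steps 2 and 5.** Step 2 assigns $s/F$ or more wrong labels with probability at most $e^{-\Lambda}$.

The window has width $2\alpha$, so every row of $R_+$ is stronger than every row of $R_-$. Each column of $C_-$ has true value at most $\tau+0.2\epsilon+\alpha$ in some row of $R_+$, and hence in every row of $R_-$. No label in $R_-\times C_-$ is wrong.

Suppose Step 4 finds a low entry in row $i$. If $(i',j)$ is low and $i'$ is at least as strong as $i$, then

$$\hat M_{ij}\le\hat M_{i'j}+2\alpha\le\tau+0.2\epsilon,$$

so column $j$ leaves $C_+$. Only low entries in rows strictly weaker than $i$ can remain. Since the entry found was uniform, at most half remain in expectation.

Let $Z$ be the number of low entries in $R_+\times C_+$ when that number is at least $s/F$, and $0$ otherwise. Each repetition multiplies $\mathbb EZ$ by at most $\frac12+e^{-\Lambda}\le\frac34$. So Step 5 assigns $s/F$ or more wrong labels with probability at most $n^2(3/4)^\Lambda$.

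**Labels at depth $\Lambda$.** Suppose a rectangle with $h$ high entries is split using $(x,y)$. Each row $i\in R_-\cup R_0$ has $\hat M_{iy}<\tau+\epsilon/2$, so it is strictly weaker than $x$. Each column $j\in C_-$ has a row $i\in R_+$ with $\hat M_{ij}\le\tau+0.2\epsilon$ and $\hat M_{iy}\ge\tau+\epsilon/3$, so it is strictly weaker than $y$. Every child therefore lies in the rows strictly weaker than $x$ or in the columns strictly weaker than $y$.

The entry $(x,y)$ is uniform among the high entries. Each of these two regions thus contains more than $3h/4$ of them with probability at most $\frac14$. With probability at least $\frac12$, every child has at most $3h/4$ high entries, so the largest count among the children has expectation at most $7h/8$.

Follow a fixed high entry down the recursion, counting the high entries in its rectangle, and set the count to zero once it is labeled in Step 2 or 5. It reaches depth $\Lambda$ with probability at most $n^2(7/8)^\Lambda$. Hence Step 1 assigns any wrong label with probability at most $n^4(7/8)^\Lambda$.

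**Combining the bounds.** By (6), each level processes at most $23\Lambda^2n$ rectangles. For large enough $c$, the exceptional events above have total probability at most

$$J\Big(23\Lambda^2n\big(e^{-\Lambda}+n^2(3/4)^\Lambda\big)+n^4(7/8)^\Lambda\Big)\le\frac\delta2.$$

Outside them, (6) shows that the number of wrong labels is less than $23\Lambda^2nJ/F=m+1$. Adding the probability $\delta/2$ of an inaccurate table proves the upper bound.

**Lower bound.** Suppose at most $m$ estimates are off by more than $\epsilon$. Choose a permutation that inverts the fewest pairs with estimated bias above $\epsilon$. The true order inverts at most $m$ such pairs, so this permutation does too. Any inverted pair of true bias above $2\epsilon$ is either one of these or has an inaccurate estimate. The permutation is therefore a $(2\epsilon,2m)$-ranking, and Theorem 6 applies. ∎
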